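\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\bbn}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\Qdet}{Q_{\mathrm{det}}}
\newcommand{\Qrand}{Q_{\mathrm{rand}}}
\newcommand{\upto}{\upharpoonright}

\title[Teachers and Oracles Together]{Teachers and Oracles Together: A Tight Trade-off Between Membership Queries and Mind-Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

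\begin{abstract}
We prove that every family of $N$ sets can be learned from positive data with $O(\log^3N/\log\log N)$ membership queries and $O(\log N/\log\log N)$ mind-changes. It follows that a teacher and an oracle together make every finite family efficiently learnable, although with either aid alone the cost can be exponential. Both bounds are tight. More generally, we determine how many queries deterministic and randomized learners need in order to reduce the number of mind-changes by a given factor.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks what a teacher and a membership oracle can achieve together. The teachers are those of Beros and de la Higuera \cite{BH}. Such a teacher does not know the target. It reads an enumeration of the target and passes some of the elements to the learner, and only the learner's work is charged. Beros and de la Higuera show that the two aids are incomparable and that some families require both. Their example interleaves a family built for the teacher with a family built for the oracle. It does not tell us whether the two aids can cooperate on a family that was not designed for them.

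We will prove that they can cooperate on every finite family. The obstacle is the number of mind-changes, which no teacher can reduce. Positive data never refutes a hypothesis that is too large, and a chain of $N$ sets forces $N-1$ mind-changes. A membership query refutes such a hypothesis only if it hits a missing element, and there may be just one. Nevertheless, a learner which asks about elements that have not yet appeared, and then waits for them to appear, can learn any family of $N$ sets with polylogarithmically many queries and mind-changes. The cost is thus polynomial in the \emph{length} of an index, whereas the bounds of \cite{BH} are polynomial in the index itself.

The next question is how many queries are needed. Suppose that $m$ mind-changes are allowed, where $m\geq\log N$, and that $\ell=\log(N/m)$ exceeds an absolute constant. Our main result, Theorem \ref{main}, is that the number of queries required in the worst case is
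\[
\Theta\!\left(\frac{\ell^3}{\log\ell}\right)\ \text{for deterministic learners,}\qquad
\Theta\!\left(\frac{\ell^2}{\log\ell}\right)\ \text{for randomized learners.}
\]
In particular, there is a threshold at $\log^3N/\log\log N$ queries. With a large multiple of this number, fewer than $\log N$ mind-changes suffice. With a small multiple, $N^{0.99}$ may be necessary. The method also gives a polynomial-time learner for finite automata of bounded size and a randomized learner for infinite families of finite sets.

Bounds on mind-changes in Gold's model \cite{Gold} have long been studied. Lange and Zeugmann \cite{LZ} characterize the indexed families learnable with a bounded number of them. Jain and Kinber \cite{JK} establish hierarchies for learning from positive data with finitely many subset, superset or equivalence queries. More recently, Mansouri et al.~\cite{MPVZ} characterized several forms of language generation from an enumeration and membership queries. These works concern which families can be learned or generated. The closest quantitative work we know is that of Hanneke et al.~\cite{HMVZ}, on learning without false positives from random positive examples and membership queries. In their model a set together with its co-singletons is already hard, so no analogue of our upper bound holds.

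Our upper bound uses three known ideas: the halving algorithm \cite{BF,Lit}, the use of membership queries to increase the value of each counterexample \cite{BGHM,BCGKT}, and $\varepsilon$-nets \cite{HW}. The first two presuppose a source of counterexamples, including negative ones. What we add is a way of obtaining these counterexamples from an arbitrary enumeration with few queries, and constructions which show that the resulting learner is optimal.

\section{Background}

We begin with the learning model. Teachers will not be needed until Section \ref{sec-time}.

\begin{Definition}
An \emph{enumeration} of a non-empty set $F\subseteq\bbn$ is an infinite sequence whose set of terms is $F$. A \emph{learner} proceeds in stages. In each stage it reads the next term of an enumeration of the target $F$, asks finitely many \emph{queries} of the form ``is $x\in F$?'', and outputs a \emph{hypothesis}, which is an index for a set. A \emph{mind-change} is a stage whose hypothesis differs from that of the preceding stage.
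\end{Definition}

\begin{Definition}
Let $\cF$ be a family of non-empty sets.
\begin{enumerate}
\item $\cF$ is \emph{$(q,m)$-learnable} if some deterministic learner, on every enumeration of every $F\in\cF$, converges to an index for $F$, asks at most $q$ queries in total and makes at most $m$ mind-changes.
\item $\cF$ is \emph{randomly $(q,m)$-learnable} if some randomized learner, on every enumeration of every $F\in\cF$, converges to an index for $F$ with probability $1$, and asks at most $q$ queries and makes at most $m$ mind-changes in expectation. The enumeration is fixed before the coins are tossed.
\item $\Qdet(N,m)$ is the least integer $q$ such that every family of at most $N$ non-empty sets is $(q,m)$-learnable. We define $\Qrand(N,m)$ in the same way for randomized learners.
\end{enumerate}
\end{Definition}

These are the two resources bounded in the PMC[O]-learning of \cite{BH}. We use the following notation and conventions.

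\begin{enumerate}
\item Logarithms are to base $2$, and $[n]=\{0,\ldots,n-1\}$. Tuples and words are identified with natural numbers.
\item A \emph{chain} is a family that is linearly ordered by inclusion.
\item The \emph{trace} of $F$ on $X$ is $F\cap X$. A set $X$ \emph{separates} $\cF$ if distinct members of $\cF$ have distinct traces on $X$. Every finite family is separated by a finite set.
\item Our learners for a finite family depend only on its table of traces on a finite separating set, and their hypotheses are members of the family. Hence they are computable. They can be constructed effectively from the family when membership and equality are decidable.
\item Our lower bounds hold for all learners, computable or not, with arbitrary hypotheses.
\end{enumerate}

\section{Upper Bounds}

Throughout this section $F$ is the target and $P$ is the set of elements that have appeared in the enumeration so far. Our procedures run alongside the enumeration. To \emph{wait} is to let stages pass without asking queries.

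\subsection{Testing a Hypothesis}

The basic idea is easiest to see for a randomized learner.

\begin{Lemma}\label{inclusion}
For every finite non-empty set $Y$ there is a randomized procedure which halts either with $Y\subseteq P$ or with an element of $Y\setminus F$. Whenever it is started, the expected number of queries it asks is at most $\log(2|Y|)$.
\end{Lemma}

\begin{proof}
While $Y\not\subseteq P$, query a uniformly random $y\in Y\setminus P$. If $y\notin F$, return $y$. Otherwise, wait until $y$ appears. Every wait ends, so the procedure halts.

Let $z=|Y\setminus P|$. List $Y\setminus P$ by writing first the members of $F$, in order of first appearance, and then the non-members. If the $j$th element of the list is chosen, then either the procedure halts or at most $z-j$ elements remain after the wait. Let $\eta_z=\sum_{i=1}^z1/i$. By induction on $z$, the expected number of queries is at most
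\[
1+\frac1z\sum_{i=0}^{z-1}\eta_i=\eta_z\leq\log(2z).\qedhere
\]
\end{proof}

\begin{Definition}
A \emph{test} of a set $U$ is a procedure which may ask queries and wait, and which halts only by returning a \emph{counterexample}, that is, an element of $U\mathbin{\triangle}F$. The test is \emph{complete for $\cG$} if it halts whenever $F\in\cG$ and $F\neq U$.
\end{Definition}

A test serves as an equivalence query to which the answer ``yes'' is never given. For learning in the limit this is enough.

\begin{Lemma}\label{test}
Let $\cG$ be a finite family which is a union of $w\geq1$ chains, and let $U$ be a set. There is a deterministic test of $U$, complete for $\cG$, which asks at most $2\log^2(2w)$ queries. There is also a randomized one which asks at most $\log(2w)$ queries in expectation. These bounds hold whether or not $F\in\cG$.
\end{Lemma}

\begin{proof}
In each chain that contains a proper subset of $U$, take the largest such member and choose an element of $U$ that it omits. Let $Y\subseteq U$ be the set of chosen elements. Then $|Y|\leq w$, and no member of $\cG$ that is a proper subset of $U$ contains $Y$.

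Both tests halt as soon as $P$ contains an element outside $U$, and return that element. This handles every target $F\not\subseteq U$. It remains to find an element of $Y\setminus F$ when $F\in\cG$ and $F\subsetneq U$. If $Y$ is empty there is no such target. Otherwise, the randomized test runs the procedure of Lemma \ref{inclusion}, and goes on waiting if that procedure ends with $Y\subseteq P$.

The deterministic test works in rounds for as long as $Y\not\subseteq P$. At the start of a round, let $Z=Y\setminus P$. A chain has at most $|Z|+1$ traces on $Z$, so $\cG$ has at most $2w^2$. Draw $d=\lfloor\log(2w^2)\rfloor+1$ elements of $Z$ independently and uniformly. A trace of size at most $|Z|/2$ contains all of them with probability at most $2^{-d}<1/(2w^2)$. Hence there is a set $S\subseteq Z$, with $|S|\leq d\leq2\log(2w)$, such that
\begin{equation}\label{net}
\text{every member of $\cG$ that contains $S$ contains more than half of $Z$.}
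\end{equation}
The test finds such a set by exhaustive search and queries its elements. If one of them is not in $F$, the test returns it. Otherwise, the test waits until more than half of $Z$ lies in $P$, and the round ends.

Each completed round reduces $|Y\setminus P|$ by more than half, so at most $\log(2w)$ rounds are begun. This gives the bound on queries. Now suppose that $F\in\cG$ and $F\subsetneq U$. Then $Y\subseteq P$ never holds, and by (\ref{net}) every round in which all answers are positive is completed. Therefore some answer is negative.
\end{proof}

\subsection{The Learner}

A learner that only ever conjectures the current set $P$ produces a chain of hypotheses. It therefore needs the oracle only for the part of the family that is made up of long chains.

\begin{Lemma}\label{upper}
Let $h$ be an integer with $1\leq h\leq N/16$. Put $\lambda=\log(N/h)$ and $r=\lfloor2\lambda/\log\lambda\rfloor+1$. Every family $\cF$ of at most $N$ non-empty sets is
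\begin{enumerate}
\item $\big(\lambda^{3/2}+1+2r(\lambda+1)^2,\ 2h+r\big)$-learnable, and
\item randomly $\big(\lambda^{3/2}+1+r(\lambda+1),\ 2h+r\big)$-learnable.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix a finite set $X$ that separates $\cF$. We identify each member of $\cF$ with its trace on $X$, and the learner ignores elements outside $X$. Thus $P\subseteq X$, and $P=F$ from some stage on.

Remove from $\cF$ a chain with more than $h$ members, and repeat for as long as this is possible. Let $\cG$ be the family of removed sets and let $\cR=\cF\setminus\cG$. Then $\cG$ is a union of at most $N/h=2^\lambda$ chains, and every chain in $\cR$ has at most $h$ members.

Let $\delta=\lambda^{-1/2}\leq1/2$. The learner conducts a search, which starts with $\cV=\cG$ and repeats the following while $|\cV|>h$.
\begin{enumerate}
\item[(a)] If some $x\in X$ belongs to at least $\delta|\cV|$ and at most $(1-\delta)|\cV|$ members of $\cV$, query $x$ and discard the members that disagree with the answer.
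\item[(b)] Otherwise, let $U$ be the set of elements that belong to more than $(1-\delta)|\cV|$ members of $\cV$. Run the test of $U$ given by Lemma \ref{test} for $\cG$. If it returns $x$, discard the members of $\cV$ that agree with $U$ on $x$.
\end{enumerate}
The learner starts with an arbitrary hypothesis. At the end of a stage it adopts $P$ as its hypothesis if $P\in\cF$ and one of the following holds:
\begin{enumerate}
\item[(i)] $P\in\cR$;
\item[(ii)] a test of the set $U=P$ is running;
\item[(iii)] the search has ended and $P\in\cV$.
\end{enumerate}
In all other cases it repeats its previous hypothesis.

Step (a) multiplies $|\cV|$ by at most $1-\delta\leq2^{-\delta}$, so it is performed at most $\lambda/\delta+1=\lambda^{3/2}+1$ times. A completed step (b) multiplies $|\cV|$ by less than $\delta$, so at most $r$ tests are begun. The bounds on queries now follow from Lemma \ref{test}.

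Since $P$ only grows, each adopted set accounts for at most one mind-change, and the adopted sets form a chain. At most $h$ sets are adopted under (i), at most $r$ under (ii) and at most $h$ under (iii).

It remains to show that $F$ is adopted at all sufficiently late stages. If $F\in\cR$, this follows from (i). If $F\in\cG$, then $F$ is never discarded from $\cV$. Either the search ends, and (iii) applies, or the test of some $U$ runs forever. In the latter case $U=F$ by completeness, and (ii) applies.
\end{proof}

\section{Lower Bounds}

With $h=1$, Lemma \ref{upper} gives $O(\log N/\log\log N)$ mind-changes. A standard adversary shows that this cannot be improved with polylogarithmically many queries.

\begin{Proposition}\label{tree}
For all $q\geq0$ and $d\geq1$ there is a family of at most $(q+2)^d$ sets which is not $(q,d-1)$-learnable.
\end{Proposition}

\begin{proof}
For each node $v$ of the complete $(q+1)$-ary tree of depth $d$, let $F_v$ consist of $v$ and its ancestors. The adversary starts at the root. At $v$, it enumerates $F_v$ and answers according to $F_v$ until the learner conjectures $F_v$. It then moves to a child of $v$ that has not been queried, so the earlier answers remain correct. A successful learner conjectures $d+1$ different sets.
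\end{proof}

For the bound on queries we use a similar tree, but we make the learner pay for a whole test at every node.

\subsection{Retreat Systems}

Think of a set $H$ as the part of the target that has not yet appeared. When the learner asks about $x\in H$, the adversary would like to answer ``yes'', reveal $x$, and go on withholding a smaller set. Each set that it might withhold adds to the size of the family, so it must do this for a long time using few sets.

\begin{Definition}
A \emph{retreat system of length $L$} on a finite set $\Omega$ is a sequence $\cH_0,\ldots,\cH_{L-1}$ of families of non-empty subsets of $\Omega$ such that
\begin{enumerate}
\item $\cH_0=\{\Omega\}$, and
\item for all $t<L-1$, $H\in\cH_t$ and $x\in\Omega$, some $H'\in\cH_{t+1}$ satisfies $H'\subseteq H\setminus\{x\}$.
\end{enumerate}
Its \emph{size} is the number of sets in $\bigcup_t\cH_t$.
\end{Definition}

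Dyadic intervals give length $k$ with size about $2^k$, and so do the subsets of $[k]$. We can obtain length $k^2$ at essentially the same size. The adversary holds $k$ intervals, splits each into three, lets the learner destroy $k$ of the pieces, and keeps the more tightly clustered half of the rest. The clustering ensures that its state can always be described with $O(k)$ bits.

\begin{Lemma}\label{retreat}
For every $k\geq2$ there is a retreat system of length $k^2$ and size at most $2^{14k}$ on $\Omega=[k3^k]$.
\end{Lemma}

\begin{proof}
For a non-empty set $A=\{a_1<\cdots<a_n\}$ of natural numbers, define
\[
\pi(A)=\prod_{i=1}^{n-1}(a_{i+1}-a_i+1)
\qquad\text{and}\qquad
A^*=\{3a+j:a\in A,\ j\in[3]\}.
\]
Deleting elements cannot increase $\pi$, because $g+g'+1\leq(g+1)(g'+1)$. Call $A$ \emph{compact} if $|A|=k$ and $\pi(A)\leq12^k$. We need two facts.

First, if $A$ is compact, then every $B\subseteq A^*$ with $|B|=2k$ has a compact subset. Indeed, $A^*$ has $2k$ gaps of length $1$ inside its triples, and one gap of length $3g-2$ for each gap of length $g$ in $A$. Hence
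\[
\pi(B)\leq\pi(A^*)\leq4^k3^k\pi(A)\leq144^k.
\]
If $B_0$ and $B_1$ are the lower and upper halves of $B$, then $\pi(B_0)\pi(B_1)\leq\pi(B)$. So one of them is compact.

Second, at most $144^k$ compact sets have a given least element. Such a set is determined by integers $u_1,\ldots,u_{k-1}\geq2$ whose product is at most $12^k$, and the number of these sequences is at most
\[
\sum_{u_1,\ldots,u_{k-1}\geq2}\left(\frac{12^k}{u_1\cdots u_{k-1}}\right)^2
=144^k\Big(\sum_{u\geq2}u^{-2}\Big)^{k-1}\leq144^k.
\]

For $d\in[k]$ and $B\subseteq[k3^{d+1}]$, let $B^{(d)}=\{x\in\Omega:\lfloor x/3^{k-d-1}\rfloor\in B\}$. For $d,i\in[k]$, define
\[
\cH_{dk+i}=\big\{B^{(d)}:|B|=3k-i\text{ and }B\subseteq A^*\text{ for some compact }A\subseteq[k3^d]\big\}.
\]
The set $[k]$ is compact, so $\cH_0=\{\Omega\}$. Suppose that $H=B^{(d)}\in\cH_{dk+i}$, where $dk+i<k^2-1$, and that $x\in\Omega$. Delete one element from $B$ to obtain a set $D$ with $x\notin D^{(d)}$. If $i<k-1$, take $H'=D^{(d)}$. If $i=k-1$, then $|D|=2k$, so $D$ has a compact subset $E$. In this case take $H'=E^{(d)}=(E^*)^{(d+1)}$, which belongs to $\cH_{(d+1)k}$.

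Finally, a member of the system is specified by choosing in turn $d$, $\min A$, $A$ and $B$. The size is therefore at most $k\cdot k3^k\cdot144^k\cdot8^k\leq13824^k\leq2^{14k}$.
\end{proof}

\subsection{Stacked Families}

We now place a copy of $\Omega$ at each node of a tree. We also split each element into $K$ copies, so that a learner which stops asking queries can be led along a chain of $K$ sets.

\begin{Definition}
Let $\cH$ be a family of non-empty subsets of a finite set $\Omega$, each with a distinguished element $e(H)\in H$. Let $\Gamma$ be a finite rooted tree and let $K\geq2$. The \emph{block} of a node $v$ is $X_v=\{v\}\times\Omega\times[K]$. The \emph{stacked family} consists of the sets
\[
C(v,H,j)=\bigcup_{u<v}X_u\ \cup\ \big(\{v\}\times(\Omega\setminus H)\times[K]\big)\ \cup\ \big(\{v\}\times\{e(H)\}\times[j]\big)
\]
for $v\in\Gamma$, $H\in\cH$ and $1\leq j\leq K$. Here $u<v$ means that $u$ is a proper ancestor of $v$.
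\end{Definition}

The stacked family has at most $|\Gamma||\cH|K$ members, all of them finite and non-empty.

\begin{Lemma}\label{lower-det}
Let $k\geq2$ be even, $R=\lfloor k/\log k\rfloor$ and $K\geq2$. There is a family of at most $2^{17k}K$ sets which is not $(q,K-2)$-learnable for any integer $q<Rk^2/2$.
\end{Lemma}

\begin{proof}
Let $\cH=\bigcup_t\cH_t$ be given by Lemma \ref{retreat}, with arbitrary distinguished elements. Let $\Gamma$ be the complete $k^3$-ary tree with $R$ levels. Since $|\Gamma|\leq k^{3R}\leq2^{3k}$, the stacked family has the stated size. Suppose that $M$ learns it with at most $q<Rk^2/2$ queries. Note that $q<k^3$.

The adversary occupies a \emph{position} $(v,t,H)$, where $t$ is even and $H\in\cH_t$. It starts at the root with $t=0$ and $H=\Omega$. At a position, it presents the sets $C(v,H,1),\ldots,C(v,H,K)$ in turn. To present a set is to continue the enumeration by cycling through its elements until $M$ conjectures that set.

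Whenever $M$ queries an element $y$, the adversary answers ``yes'' if and only if $y$ lies in the block of $v$ or of an ancestor of $v$. It then moves to a new position, as follows, and begins again with $j=1$.
\begin{enumerate}
\item If $t<k^2-2$, it applies the retreat property twice to find $H'\in\cH_{t+2}$ such that $H'\subseteq H\setminus\{e(H)\}$ and $y\notin\{v\}\times H'\times[K]$. It moves to $(v,t+2,H')$.
\item If $t=k^2-2$, it moves to $(v',0,\Omega)$, where $v'$ is a child of $v$ whose block contains no queried element.
\end{enumerate}
The adversary can occupy $k^2/2$ positions on each of $R$ levels, and each internal node has more than $q$ children. Hence its first $q$ moves are possible.

We claim that while $C(v,H,j)$ is being presented, it contains every element that has been enumerated or has received the answer ``yes'', and no element that has received the answer ``no'' lies in the block of $v$ or of an ancestor. Increasing $j$ clearly preserves this. After either kind of move, the first set presented contains $C(v,H,K)$, and it contains $y$ if the answer was ``yes''. The choice of $v'$ preserves the condition on negative answers. This proves the claim.

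Thus, at every moment, the interaction is the beginning of a genuine run of $M$ whose target is the set being presented. It follows that $M$ never asks a $(q+1)$st query, and that, if it asks no further query, it eventually conjectures that set. At the position reached after the last query, $M$ therefore conjectures $K$ different sets. It makes at least $K-1$ mind-changes.
\end{proof}

Against a randomized learner the adversary cannot react to the queries. It retreats at random instead, through dyadic intervals.

\begin{Lemma}\label{lower-rand}
Let $k\geq2$, $R=\lfloor k/\log k\rfloor$ and $K\geq2$. There is a family of at most $2^{5k}K$ sets which is not randomly $(q,m)$-learnable for any integer $q$ with $1\leq q\leq Rk/400$ and any $m<(K-1)/2$.
\end{Lemma}

\begin{proof}
Let $\Omega$ be the set of binary strings of length less than $k$. For $z\in\Omega$, let $H_z$ be the set of strings in $\Omega$ that have $z$ as a prefix, and let $e(H_z)=z$. Let $\Gamma$ be the complete $k^3$-ary tree with $R+1$ levels. The stacked family has at most $2^{3k+1}2^kK\leq2^{5k}K$ members. Suppose that $M$ learns it with at most $q$ queries in expectation.

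We first choose a random target and enumeration. Choose a path $v_0,\ldots,v_R$ from the root to a leaf, and strings $z_0,\ldots,z_{R-1}$ of length $k-1$, all uniformly and independently. Put $L=Rk$. For $t=dk+i<L$ with $i\in[k]$, let
\[
p_t=(v_d,\,z_d\upto i)\qquad\text{and}\qquad C_{t,j}=C(v_d,H_{z_d\upto i},j),
\]
where $z\upto i$ is the prefix of length $i$. The target is $F=C(v_R,\Omega,1)$. The sets $C_{t,j}$ increase with the lexicographic order of $(t,j)$, and all are contained in $F$.

The enumeration consists of finite segments $\sigma_{t,j}$ in this order, followed by an enumeration of $F$. The segment $\sigma_{t,j}$ cycles through $C_{t,j}$. We make it so long that $M$, run from the beginning with the oracle for $C_{t,j}$, conjectures $C_{t,j}$ at the end of $\sigma_{t,j}$ with probability at least $1-1/(10LK)$. This is possible because $M$ learns $C_{t,j}$ with probability $1$. Taking the least such length, we ensure that $\sigma_{t,j}$ depends only on $p_0,\ldots,p_t$ and $j$. The stages in which $\sigma_{t,1},\ldots,\sigma_{t,K}$ are read form \emph{period $t$}.

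We compare several runs of $M$ on this enumeration, all using the same coins. The \emph{true run} uses the oracle for $F$. In the \emph{blind run}, a query asked in period $dk+i$ receives the answer ``yes'' if and only if it lies in one of $X_{v_0},\ldots,X_{v_d}$. The blind run is stopped at the end of the last period, or earlier if it is about to ask more than $10q$ queries. Up to the end of period $t$, it depends only on the coins and on $p_0,\ldots,p_t$.

Consider a query $y$ of the blind run in period $t=dk+i$. Call it \emph{lucky} if it lies in one of $X_{v_{d+1}},\ldots,X_{v_R}$. For $i\leq i'<k$, say that it \emph{covers} period $dk+i'$ if $y\in\{v_d\}\times H_{z_d\upto i'}\times[K]$. Given the coins and $p_0,\ldots,p_t$, the query is lucky with probability at most $k^{-3}$, and it covers period $dk+i'$ with probability at most $2^{-(i'-i)}$. Hence the expected number of lucky queries is at most $10q/k^3\leq1/10$, and the expected number of covered periods is at most $20q\leq L/20$. By Markov's inequality and the choice of the segments, each of the following events has probability at most $1/10$:
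\begin{enumerate}
\item the true run asks more than $10q$ queries;
\item some query of the blind run is lucky;
\item every period is covered;
\item for some $(t,j)$, the run with the oracle for $C_{t,j}$ fails to conjecture $C_{t,j}$ at the end of $\sigma_{t,j}$.
\end{enumerate}

Suppose that none of them occurs. A query that is not lucky is answered correctly for $F$, so the true run and the blind run coincide through all $L$ periods. Let $t=dk+i$ be a period that is not covered, and let $y$ be any query asked up to the end of period $t$. If $y\notin F$, then $y\notin C_{t,j}$ for every $j$. If $y\in F$, then, since $y$ is not lucky, either $y$ lies in the block of a proper ancestor of $v_d$, or $y\in X_{v_d}$ and $y$ was asked in one of the periods $dk,\ldots,t$. In the second case $y\notin\{v_d\}\times H_{z_d\upto i}\times[K]$, because $t$ is not covered. In both cases $y\in C_{t,j}$ for every $j$.

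Therefore, for each $j$, the true run coincides with the run using the oracle for $C_{t,j}$ until the end of $\sigma_{t,j}$. It conjectures all of $C_{t,1},\ldots,C_{t,K}$. So $M$ makes at least $K-1$ mind-changes with probability at least $6/10$. By averaging, there is a fixed target and enumeration on which it makes more than $(K-1)/2$ mind-changes in expectation.
\end{proof}

The upper and lower bounds combine to give our main result.

\begin{Theorem}\label{main}
\
\begin{enumerate}
\item For $N\geq16$, every family of at most $N$ non-empty sets can be learned deterministically with $O(\log^3N/\log\log N)$ queries and $O(\log N/\log\log N)$ mind-changes.
\item There is a constant $c_0$ such that, for all positive integers $N$ and $m$ with $\log N\leq m\leq N/c_0$, and with $\ell=\log(N/m)$,
\[
\Qdet(N,m)=\Theta\!\left(\frac{\ell^3}{\log\ell}\right)
\qquad\text{and}\qquad
\Qrand(N,m)=\Theta\!\left(\frac{\ell^2}{\log\ell}\right).
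\]
\end{enumerate}
All implied constants are absolute.
\end{Theorem}

\begin{proof}
The first claim is Lemma \ref{upper} with $h=1$. For the second, note that $m\geq\log N\geq\ell\geq\log c_0$, so we may assume that $m$ and $\ell$ are large.

For the upper bounds, apply Lemma \ref{upper} with $h=\lfloor m/3\rfloor$. Then $\ell\leq\lambda\leq\ell+2$ and $r\leq\lambda/3\leq(\log N)/3\leq m/3$. Hence $2h+r\leq m$, and the numbers of queries are as stated.

For the lower bounds, let $K=2m+2\leq4m$ and let $k$ be the largest even integer with $17k\leq\ell-2$. The families of Lemmas \ref{lower-det} and \ref{lower-rand} have at most $N$ members. Also $m\leq K-2$ and $m<(K-1)/2$. Thus $\Qdet(N,m)\geq Rk^2/2$ and $\Qrand(N,m)>\lfloor Rk/400\rfloor$, where $k=\Theta(\ell)$ and $R=\Theta(\ell/\log\ell)$.
\end{proof}

\section{Run-Time with a Teacher}\label{sec-time}

We now return to the model of \cite[Definition 2.3]{BH}. All machines in this section are deterministic.

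\begin{Definition}
A \emph{teacher} is a machine that reads the enumeration and, after each term, passes to the learner a finite, possibly empty, string of elements it has already read. The learner sees only what is passed. If the learner has an oracle, the teacher sees the oracle's answers. The \emph{run-time} is the number of steps the learner performs until it converges. Reading or skipping an element, asking a query and changing the hypothesis each cost at least one step. A learner that is waiting for its teacher performs no steps.
\end{Definition}

\begin{Definition}
An \emph{$(N,n)$-family} is a family of at most $N$ sets, with indices below $N$, whose traces on $[2^n]$ are distinct and have at least two elements each.
\end{Definition}

The parameter $n$ accounts for the cost of reading and writing elements. The sets themselves may be infinite.

\begin{Theorem}\label{time}
Let $N\geq16$.
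\begin{enumerate}
\item There is a single learner with an oracle which, given a suitable teacher, learns any $(N,n)$-family with $O(\log^3N/\log\log N)$ queries and run-time polynomial in $n$ and $\log N$.
\item With an oracle and no teacher, or with a teacher and no oracle, some $(N,O(\log N))$-family requires run-time at least $N-1$.
\item For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for large $N$, some $(N,O(\log N))$-family requires run-time greater than $N^{1-\varepsilon}$ from every learner-teacher pair that asks at most $c\log^3N/\log\log N$ queries.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (1), the teacher encodes messages in the elements it passes, as in \cite[Theorem 5.3]{BH}. It waits until two distinct elements $a,b<2^n$ have appeared, and passes them. It then simulates, from the beginning of the enumeration, the learner of Lemma \ref{upper} with $h=1$ and $X=[2^n]$. It spells out the initial hypothesis, each query and each new hypothesis in a self-delimiting binary code, using $a$ and $b$ as the two symbols. The actual learner decodes each message and asks the query or outputs the hypothesis. The teacher sees the answers, so it can continue the simulation. In total it passes $O(n\log^3N)$ elements of at most $n$ bits each.

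For (2), first consider a learner with no teacher and the family $\{[N]\setminus\{i\}:i<N\}$. Present $0,1,2,\ldots$ and answer ``yes'' to every query in $[N]$. After $N-2$ steps, at least two elements of $[N]$ have not been read, skipped or queried. Two targets are then still possible, and the learner has not converged correctly for both. Next, a learner-teacher pair with $q$ queries and run-time $m$ can be simulated by a single learner, so any family it learns is $(q,m)$-learnable. With no queries, the chain $\{[i+2]:i<N\}$ forces $N-1$ mind-changes: present each set in turn until it is conjectured, as in \cite[Lemma 3.8]{BH}.

For (3), apply the same simulation to the family used for the deterministic lower bound in Theorem \ref{main}, with $m=\lfloor N^{1-\varepsilon}\rfloor$. Its blocks contain at most $2^{3k}k3^kK\leq N$ elements in all, which we rename as members of $[N]$. Adding the element $N$ to every set does not help the learner, and it yields an $(N,O(\log N))$-family.
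\end{proof}

\begin{Example}
Consider the subsets of $\{0,1\}^n$ that have at least two elements and are defined by Boolean circuits of size $s\geq n$. Using circuit descriptions as indices, we have $\log N=O(s\log s)$. With a teacher and an oracle, a learner therefore finds an exact circuit for the target in run-time polynomial in $s$, whatever the order in which the satisfying assignments are enumerated. The teacher knows $n$ and $s$ but not the target. Its own computation is not polynomially bounded.
\end{Example}

\section{Automata and Infinite Families}

For finite automata, no uncharged computation is needed. We use Angluin's algorithm $L^*$ \cite{Ang87}. Suppose that the target is accepted by a deterministic finite automaton (DFA) with $n$ states. Given membership queries and a counterexample to each wrong conjecture, $L^*$ conjectures at most $n$ automata, each with at most $n$ states, and the last is correct. Its run-time is polynomial in $n$ and the length of the longest counterexample.

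\begin{Theorem}\label{dfa}
Fix an alphabet. There is a randomized learner which, given $n$, learns every non-empty language accepted by an $n$-state DFA with at most $n$ mind-changes and an expected total number of queries polynomial in $n$. Each stage takes expected time polynomial in $n$ and the length of the input read so far.
\end{Theorem}

\begin{proof}
Let $X$ be the set of words of length less than $2n$. Two inequivalent DFAs with at most $n$ states differ on $X$. The learner runs $L^*$ and adopts its conjectures. To test a conjecture $A$, let $Y$ be the set of words of $X$ that $A$ accepts. The learner returns any word of $X\setminus Y$ that has appeared or later appears. Meanwhile, if $Y\neq\emptyset$, it runs the procedure of Lemma \ref{inclusion} on $Y$. If $A$ is wrong, one of these two methods produces a counterexample in $X$. If $A$ is correct, it is never abandoned.

Each of the at most $n$ tests asks $O(n)$ queries in expectation. The number of words in $Y\setminus P$ with a given prefix is found by counting paths in $A$ and subtracting the words already seen. Hence a uniformly random element of $Y\setminus P$ can be drawn in expected polynomial time.
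\end{proof}

Both sources of information are needed here. Membership queries alone must be exponentially many, even when $n$ is known \cite{Ang81}. An enumeration alone forces exponentially many mind-changes, because the lexicographic initial segments of $\{0,1\}^d$ form a chain and are accepted by DFAs with $O(d)$ states.

So far the learner has known a bound on the size of the family. For families of finite sets, a randomized learner can do without this bound, but a deterministic learner cannot.

\begin{Theorem}
Let $\{F_i\}_{i\in\bbn}$ be a family of non-empty finite sets such that a complete list of the elements of $F_i$ is computable from $i$.
\begin{enumerate}
\item Some computable randomized learner learns every $F_i$ with $O(s)$ mind-changes and $O(s^2)$ queries in expectation, where $s=\log(i+|F_i|+1)$.
\item There is such a family, with $F_{2n}=[2^n]$, for which every deterministic learner uses at least $2^n-1$ queries and mind-changes in total on some enumeration of $F_{2n}$.
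\end{enumerate}
\end{Theorem}

\begin{proof}
For (1), the learner works in phases $a=1,2,4,\ldots$. Phase $a$ starts with $\cV=\{F_j:j<2^a,\ |F_j|\leq2^a\}$ and ends when $\cV$ is empty. While $\cV$ is non-empty, let $U$ be the set of elements that belong to more than half of its members. Then $|U|\leq2^{a+1}$. The learner tests $U$ by watching for an element of $P\setminus U$ and, if $U\neq\emptyset$, applying Lemma \ref{inclusion} with $Y=U$. This test halts if and only if $U$ is not the target. During the test, the learner examines the indices $j=0,1,2,\ldots$, one per stage, and adopts the first with $F_j=U$. When a counterexample is found, it discards the members of $\cV$ that agree with $U$ there, and recomputes $U$.

Each counterexample at least halves $\cV$. Phase $a$ therefore has at most $a+1$ tests, each with at most one mind-change and at most $a+2$ queries in expectation. A phase with $a\geq s$ cannot end, since $F_i$ is never discarded. Hence, after $O(s)$ tests, some test runs forever, and the learner adopts an index for the target.

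For (2), let the odd indices list all non-empty finite sets. The adversary answers queries according to $[2^n]$. It cycles through a set $D$, which is initially $\{0\}$, and adds to $D$ every element for which it answers ``yes''. When the learner conjectures $D$ and $D\neq[2^n]$, it adds one new element of $[2^n]$. The interaction is always consistent with the target $D$, so $D$ continues to grow until it equals $[2^n]$. Each of the $2^n-1$ additions is caused by a query or by a new hypothesis that must later be abandoned.
\end{proof}

\end{document}
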